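# The Exact Stability Threshold of SGD in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability threshold of gradient descent (GD) is routinely measured in large models, because the power method finds it in a logarithmic number of passes over the data. The mean square threshold of stochastic GD (SGD) is also known in closed form. However, it is an eigenvalue of a $d^2\times d^2$ matrix, where $d$ is the number of parameters, so large-scale studies rely on bounds and simulations instead. We show that this threshold can be computed to relative accuracy $\varepsilon$ with $\tilde O(n/\varepsilon^2)$ single-sample Hessian-vector products and $O(d/\varepsilon)$ memory, where $n$ is the number of samples. The guarantee holds for every batch size and all positive semi-definite per-sample Hessians, with no assumption on their rank, conditioning or spectral gaps. For fixed $\varepsilon$, the number of products is optimal up to logarithmic factors. The algorithm evolves a random matrix of rank $O(1/\varepsilon)$, although no fixed low-rank test matrix can approximate the threshold in general. We also prove that no higher moment admits such an algorithm. For every $q>2$, approximating the stability threshold of the $q$th moment requires $\Omega(n^{2-2/q})$ products, even with unlimited memory and computation.

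## 1 Introduction

Much of what is known about the stability of GD in deep learning rests on a measurement. GD is linearly stable when its step size is at most $2/\lambda_{\max}(H)$, where $H$ is the Hessian, and this eigenvalue is cheap to compute from Hessian-vector products. Tracking it revealed that training takes place at the edge of stability (Cohen et al., 2021).

For SGD, the standard criterion is stability in the mean square (Wu et al., 2018; Ma and Ying, 2021). Mulayoff and Michaeli (2024) proved that the threshold is $2/\lambda_{\max}(C^\dagger D)$ for two explicit $d^2\times d^2$ matrices $C$ and $D$. They did not evaluate this formula in their experiments, where a single eigenvector would have had more than $6\cdot10^{11}$ entries. They used a bound based on rank-one test matrices instead. Recent studies of language models locate the threshold by simulating SGD on a quadratic model (Cai et al., 2026; Meterez et al., 2026). In the worst case, both the rank-one bound and the divergence of a simulated run miss the mean square threshold by unbounded factors. It has thus remained unclear whether the exact threshold can be measured at the scale of training.

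This paper shows that it can. We give an algorithm that approximates the threshold to any fixed accuracy at the cost of polylogarithmically many epochs, while storing a constant number of parameter vectors. Up to logarithmic factors, this matches the cost of measuring the threshold of GD. To our knowledge, it is the first algorithm for general per-sample Hessians whose number of Hessian-vector products does not grow polynomially with $d$.

We then ask whether the same is possible for the higher moments studied by Ma and Ying (2021), which control the tails of the iterates. The answer is negative for every order $q>2$. Any algorithm needs the equivalent of $\Omega(n^{1-2/q})$ epochs. Hence mean square stability is the strongest notion of moment stability that can be tested in nearly linear time.

**Contributions.**

- We compute the mean square threshold with $\tilde O(n/\varepsilon^2)$ products and $O(d/\varepsilon)$ memory, for every batch size (Thm. 3).
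- We show that bounds based on test matrices of rank $o(d)$ can be off by an unbounded factor (Prop. 4).
- We prove an unconditional $\Omega(n^{2-2/q})$ lower bound for every moment of order $q>2$ (Thm. 5).
- The algorithm rests on two structural results. A mean square instability always develops on the time scale of an epoch (Prop. 7), and SGD has an equivalent system in which it develops on the time scale of a single step (Prop. 8).

## 2 Background: Linearized dynamics and Hessian-vector products

Consider a loss that averages $n\ge2$ sample losses. Let $H_1,\dots,H_n\in\mathbb R^{d\times d}$ be their Hessians at a minimum. We assume throughout that every $H_i$ is positive semi-definite (PSD) and that $H=\frac1n\sum_iH_i\neq0$. Near an interpolating minimum, the linearized displacement of SGD obeys

$$x_{t+1}=(I-\eta M_t)x_t,\qquad M_t=\frac1B\sum_{i\in\mathfrak B_t}H_i, \tag{1}$$

where the batches $\mathfrak B_t$ are independent, uniformly random subsets of size $B$. We write $N=n/B$ for the number of steps in an epoch.

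**Definition 1 (Moment thresholds).** For $q\geq2$, let $\eta_q^*$ be the supremum of the step sizes $\eta>0$ for which $\sup_t\mathbb E\|x_t\|^q<\infty$ for every $x_0$.

Set $p=\frac{n-B}{B(n-1)}$ and

$$C=\tfrac12(H\otimes I+I\otimes H),\qquad D=\mathbb E[M_t\otimes M_t]=(1-p)\,H\otimes H+\frac pn\sum_{i=1}^nH_i\otimes H_i .$$

The second moment of (1) evolves under $Q(\eta)=I-2\eta C+\eta^2D$.

**Theorem 2 (Mulayoff and Michaeli, 2024).** Let $\lambda_*=\lambda_{\max}(C^\dagger D)$. The second moment of (1) is bounded for every $x_0$ if and only if $\eta\le 2/\lambda_*$. Thus $\eta_2^*=2/\lambda_*$.

They call $\lambda_*$ the generalized sharpness. They also show that the same threshold governs stability in the range of $H$ at non-interpolating minima with PSD per-sample Hessians.

Our algorithms access the data through *Hessian-vector products* (HVPs). One HVP takes an index $i$ and a vector $x$ and returns $H_ix$. It costs a constant number of single-sample gradient evaluations, so $n$ HVPs correspond to one epoch. We work in exact arithmetic and count memory in real numbers.

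## 3 Complexity of second and higher moments

### 3.1 The mean square threshold

Our main result is the following (see proof in App. E).

**Theorem 3 (Nearly linear time).** Let $\varepsilon,\delta\in(0,1/2]$ and $\Lambda=\log\frac{dn}{\varepsilon\delta}$. There is a randomized algorithm that, for any PSD matrices $H_1,\dots,H_n$ with $H\ne0$ and any batch size $B$, returns $\hat\eta$ such that

$$\frac{\eta_2^*}{1+\varepsilon}\le\hat\eta\le\eta_2^*$$

with probability at least $1-\delta$. It uses

$$O\Big(n\,\big(\varepsilon^{-2}+\log 2N\big)\,\Lambda^2\log 2N\Big)$$

HVPs, $O(d/\varepsilon)$ memory, and $O(d/\varepsilon)$ further arithmetic operations per HVP.

The algorithm needs no prior information about the Hessians, and the step size it returns is on the stable side. It applies equally to Gauss-Newton matrices at any point of training, since these are PSD. It also covers a fixed positive diagonal preconditioner $P$, by replacing $H_i$ with $P^{1/2}H_iP^{1/2}$.

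The linear dependence on $n$ is necessary for every batch size. Take $d=1$ and all $H_i=1$, and compare with the instance in which one random $H_i$ is huge. The thresholds differ by an arbitrarily large factor, and telling the two instances apart with probability $2/3$ takes at least $n/3$ HVPs.

It is instructive to see why two simpler approaches fail. The first is to run (1) and check for divergence. Take $d=B=1$, $H_1=n$ and $H_i=1$ for $i>1$. Then $\eta_2^*\le4/n$. Yet at $\eta=1/2$ we have $\mathbb E\log|1-\eta M_t|<0$, so almost every run converges.

The second approach starts from the fact that $\lambda_*$ is the maximum of $\langle U,D(U)\rangle/\langle U,C(U)\rangle$ over $d\times d$ matrices $U$ (see App. A for notation). One restricts $U$ to have low rank, so that it fits in memory. Rank one gives the optimized bound of Mulayoff and Michaeli (2024). No small rank suffices in general (see proof in App. A).

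**Proposition 4 (Low-rank test matrices).** For every $d$ there are $n=O(d^2)$ rank-one Hessians such that, with $B=1$, every symmetric $U$ of rank $k\ge1$ satisfies

$$\frac{\langle U,D(U)\rangle}{\langle U,C(U)\rangle}\le\frac{k+2}{d}\,\lambda_* .$$

### 3.2 Higher moments

Theorem 3 has no analogue above the second moment (see proof in App. F).

**Theorem 5 (Higher moments need polynomially many epochs).** Fix $q>2$, $B=1$ and $\varepsilon=1/(3q)$. For every sufficiently large $n$ there is $d\le n^{21}$ with the following property. Suppose that a randomized algorithm, given any positive definite $H_1,\dots,H_n\in\mathbb R^{d\times d}$, returns $\hat\eta\in[\eta_q^*/(1+\varepsilon),\eta_q^*]$ with probability at least $2/3$. Then it makes more than $10^{-5}\,n^{2-2/q}$ HVPs in the worst case.

The queries may be adaptive, and memory and computation are unrestricted. In the hard instances, each sample is sharp on its own random subspace, and two unknown samples may share one sharp direction. The many weak overlaps between the subspaces contribute little to the $q$th moment, so the shared direction moves $\eta_q^*$ by a constant factor. The same overlaps dominate in mean square, and they hide the shared direction from the algorithm.

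### 3.3 Derivation of the algorithm

Three obstacles stand in the way of a power method for $\lambda_*$. Its iterates are $d\times d$ matrices, the instability may develop slowly, and $C$ may be arbitrarily ill-conditioned.

We remove the first obstacle by replacing the iterate, at every step, with a fresh Gaussian sketch of rank $k$. The sketch is a poor approximation of the matrix, but it retains the growth rate (see proof in App. B).

**Theorem 6 (Sketched power method).** Let $K=\sum_\ell A_\ell\otimes A_\ell$ have spectral radius $\rho$, where the $A_\ell$ are finitely many real $d\times d$ matrices. Let $k\ge3$ and

$$X_{t+1}=\sum_\ell A_\ell X_tG_{t,\ell},$$

where all entries of $X_0\in\mathbb R^{d\times k}$ and $G_{t,\ell}\in\mathbb R^{k\times k}$ are independent $\mathcal N(0,1/k)$. Then $\mathbb E[X_{t+1}X_{t+1}^{\mathsf T}\mid X_t]=K(X_tX_t^{\mathsf T})$. Moreover, for each $T$, with probability at least $1-\delta$,

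$$\|X_T\|_F^2\ge\delta\,(1-2/k)^{T+1}\rho^T .$$

The loss per step is $2/k$, whatever the dimension and the rank of the top eigenvector. To use this, we need $\rho$ to be noticeably larger than one beyond the threshold. Our next result shows that an instability cannot hide in directions of very small curvature (see proof in App. C).

**Proposition 7 (Instability develops on the scale of an epoch).** There is a matrix $U$ with $\|U\|_F=1$ such that

$$D(U)=\lambda_*C(U)\qquad\text{and}\qquad\langle U,C(U)\rangle\ge\lambda_*/N .$$

Consequently, $\lambda_{\max}\big(Q((1+\varepsilon)\eta_2^*)\big)\ge1+4\varepsilon(1+\varepsilon)/N$ for every $\varepsilon>0$, and this bound can be attained.

Applying Thm. 6 to $Q$ itself would therefore call for rank of order $N/\varepsilon$, and at least as many passes over the data. We instead build a system with exactly the same threshold, in which one step covers all time scales up to an epoch. Fix a trial value $\lambda>0$ and let $J=\lceil\log_2N\rceil$. For $j=0,\dots,J$ define

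$$\sigma_j=2^{-j}\lambda,\qquad P_j=(\sigma_jI+H)^{-1},\qquad R_j=2\sigma_jP_j-I,\qquad T_j=R_J\cdots R_{j+1}P_j,$$

and set

$$F=R_J\cdots R_0,\qquad S=\sum_{j=0}^J4\sigma_j\,T_j\otimes T_j,\qquad K_\lambda=F\otimes F+\frac1\lambda SD. \tag{2}$$

The matrix $K_\lambda$ has the form required by Thm. 6, and it satisfies the following (see proof in App. C).

**Proposition 8 (Equivalent fast system).** Assume $\lambda\ge\lambda_*/2$, and let $\rho$ be the spectral radius of $K_\lambda$. Then

1. if $\lambda_*\le\lambda$, then $\rho\le1$;
2. if $\lambda_*\ge(1+\varepsilon)\lambda$, then $\rho\ge1+\varepsilon/3$;
3. $\|K_\lambda^t\|\le8\sqrt N\rho^t$ for all $t\ge0$.

It remains to apply the resolvents $P_j$. Their shifts are at least $\lambda/(2N)$. This is large enough for variance-reduced SGD, at a mean square stable step size, to converge in logarithmically many epochs (see proof in App. D).

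**Lemma 9 (Linear systems).** Given $\lambda\ge\lambda_*/2$, $\sigma\ge\lambda/(2N)$, $b\in\mathbb R^d$ and $\tau\in(0,1/2]$, let $y^*=(\sigma I+H)^{-1}b$. One can compute a random $\hat y$ with $\mathbb E\|\hat y-y^*\|^2\le\tau^2\|y^*\|^2$ using $O(n\log(dN/\tau))$ HVPs and $O(d)$ memory.

These ingredients give the following test. Each occurrence of $G$ or $G_i$ denotes a new $k\times k$ matrix with independent $\mathcal N(0,1/k)$ entries.

> **Algorithm** $\mathrm{Test}(\lambda,\varepsilon,\delta)$.
>
> Set $\Gamma=8d\sqrt N$, $k=\lceil16/\varepsilon\rceil$ and $T=\lceil\frac7\varepsilon\log\frac{33\Gamma}{\delta^2}\rceil$. Draw $X\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1/k)$ entries. Perform $T$ rounds of the following steps.
>
> 1. Set $Y\leftarrow XG$.
> 2. For $j=0,\dots,J$, set
> $$\Xi\leftarrow\sqrt{1-p}\,HXG+\sqrt{p/n}\,\sum_iH_iXG_i,\qquad Y\leftarrow P_j\big(2\sigma_jY+2\sqrt{\sigma_j/\lambda}\;\Xi\big)-Y,$$
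> applying $P_j$ to each column by Lemma 9, with the accuracy $\tau$ given in App. E.
> 3. Set $X\leftarrow Y$.
>
> Answer "unstable" if $\|X\|_F^2>4\Gamma/\delta$, and "stable" otherwise.

With exact solves, the update is $Y\leftarrow R_jY+2\sqrt{\sigma_j/\lambda}\,P_j\Xi$. A round therefore maps $X$ to $FXG+\sum_j2\sqrt{\sigma_j/\lambda}\,T_j\Xi_j$, where $\Xi_j$ is the value of $\Xi$ in iteration $j$. This is precisely one step of Thm. 6 for $K_\lambda$. A search over $\lambda$ then gives Thm. 3.

## 4 Related work

Mean square step size conditions for least squares appear in Défossez and Bach (2015) and Jain et al. (2018). Wu et al. (2018) and Ma and Ying (2021) used moment stability to study which minima SGD selects. Mulayoff and Michaeli (2024) derived the formula that we evaluate. Their work also motivates Prop. 4, through their rank-one bound, and Prop. 8, through their use of a different process with the same threshold.

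Several cheaper quantities have been proposed. Dexter et al. (2024) give a sufficient condition for divergence in terms of Hessian coherence. Agarwala and Pennington (2024) study a noise kernel built from the $n\times n$ tangent kernel, and Andreyev and Beneventano (2024) track the curvature along mini-batch gradients. Meterez et al. (2026) and Cai et al. (2026) probe language models by running a quadratic model with rescaled hyperparameters, and the latter provide guarantees for their detection procedures. Both note that mean square and almost sure stability can differ. In control theory, mean square stability is tested by a power method on full $d\times d$ matrices, with a Lyapunov equation solved at each step (Damm et al., 2017). This needs $d^2$ memory, and reading the Hessians already takes $nd$ HVPs.

Our algorithm adapts several known tools. The sketch in Thm. 6 is a Gaussian tensor-train projection (Rakhshan and Rabusseau, 2020). Random compression within a power method appears in Lim and Weare (2017), and dimension-free bounds on Gaussian quadratic forms play a similar role in Barvinok (1999). The matrices $R_j$ come from the alternating direction implicit method for Lyapunov equations (Wachspress, 1988), which Damm (2008) applied to equations with multiplicative noise. A scalar precursor of Prop. 8 is the fact that the stochastic trapezoidal rule preserves mean square stability (Higham, 2000). The solver in Lemma 9 is SVRG (Johnson and Zhang, 2013), which Garber et al. (2016) used for eigenvalue computation. Our analysis of it depends only on $\lambda_*$.

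Lower bounds for ordinary eigenvalue problems in the matrix-vector model are due to Simchowitz et al. (2018) and Braverman et al. (2020). We use the latter's decomposition of an adaptively queried Wishart matrix. The transition at $q=2$ and the exponent $1-2/q$ parallel those for frequency moments of data streams (Alon et al., 1999; Bar-Yossef et al., 2004). That analogy suggested our construction, although the proof does not use communication complexity.

## 5 Conclusion

At fixed accuracy, the exact mean square threshold of SGD costs as much to measure as the threshold of GD, up to logarithmic factors. For every higher moment, the worst-case cost is polynomially larger. We have not optimized constants or logarithms, and we report no experiments. The optimal dependence on $\varepsilon$ remains open, as do extensions to momentum and to indefinite per-sample Hessians.

## Appendix A. Notation and basic facts

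We identify a $d^2\times d^2$ matrix with a linear map on $\mathbb R^{d\times d}$, so that $(A\otimes A)(U)=AUA^{\mathsf T}$. Matrices carry the inner product $\langle U,V\rangle=\operatorname{Tr}(U^{\mathsf T}V)$, and $\|\cdot\|$ is the operator norm. For symmetric matrices of either size, $A\preceq A'$ means that $A'-A$ is PSD. Any sum of Kronecker squares $A\otimes A$ maps PSD matrices to PSD matrices.

**Lemma 10 (Perron-Frobenius; Evans and Høegh-Krohn, 1978).** Let $K=\sum_\ell A_\ell\otimes A_\ell$ with real $A_\ell$, and let $\rho$ be its spectral radius. There is a nonzero real PSD matrix $Z$ with $\sum_\ell A_\ell^{\mathsf T}ZA_\ell=\rho Z$. In particular, $\rho$ is an eigenvalue of $K$.

The cited theorem gives a complex PSD solution, whose real part is again a nonzero PSD solution. Mulayoff and Michaeli (2024) give a direct proof for symmetric $A_\ell$.

Each $H_i\otimes H_j$ is PSD, so $\sum_iH_i\otimes H_i\preceq n^2H\otimes H$. Also $1-p+pn=N$. The matrices $H\otimes H$ and $C$ share an orthonormal eigenbasis. Their eigenvalues are $ab$ and $(a+b)/2$, where $a,b$ range over the eigenvalues of $H$. Hence

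$$0\preceq D\preceq N\,H\otimes H\preceq NC^2\qquad\text{and}\qquad D\preceq N\|H\|\,C. \tag{3}$$

In particular, the range of $D$ lies in that of $C$. The matrices $C^\dagger D$ and $(C^\dagger)^{1/2}D(C^\dagger)^{1/2}$ have the same eigenvalues, so $\lambda_*$ is the least number such that $D\preceq\lambda_*C$.

Let $v$ be a unit top eigenvector of $H$ and let $U=vv^{\mathsf T}$. Then $\langle U,D(U)\rangle=\mathbb E(v^{\mathsf T}M_tv)^2\ge\|H\|^2$ and $\langle U,C(U)\rangle=\|H\|$. Together with (3), this gives

$$\|H\|\le\lambda_*\le N\|H\|. \tag{4}$$

**Proof of Proposition 4.** There is a list of $n=O(d^2)$ vectors $s_i\in\{\pm1\}^d$ such that a uniformly random member has unbiased, four-wise independent coordinates (Alon et al., 1986). Put $H_i=s_is_i^{\mathsf T}/d$. Then $H=I/d$, so $\langle U,C(U)\rangle=\|U\|_F^2/d$. For symmetric $U$ of rank $k$,

$$\langle U,D(U)\rangle=\frac{\mathbb E_i(s_i^{\mathsf T}Us_i)^2}{d^2}=\frac{(\operatorname{Tr}U)^2+2\sum_{a\ne b}U_{ab}^2}{d^2}\le\frac{(k+2)\|U\|_F^2}{d^2}.$$

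So the quotient is at most $(k+2)/d$. For $U=I$ it equals $1$, so $\lambda_*\ge1$. ∎

## Appendix B. Proof of Theorem 6

Given $X_t$, the columns of $X_{t+1}$ are independent centered Gaussian vectors with covariance $K(X_tX_t^{\mathsf T})/k$. This proves the first claim.

For the second claim we may assume $\rho>0$. Take $Z$ from Lemma 10 with $\operatorname{Tr}Z=1$, and let $V_t=\operatorname{Tr}(X_t^{\mathsf T}ZX_t)$. Then $V_t\le\|X_t\|_F^2$.

Given $X_t$, the variable $V_{t+1}$ is distributed as $\sum_a\alpha_a\xi_a$. Here the $\xi_a$ are independent $\chi^2_k/k$ variables, and the $\alpha_a\ge0$ are the eigenvalues of $Z^{1/2}K(X_tX_t^{\mathsf T})Z^{1/2}$. By the choice of $Z$, we have $\sum_a\alpha_a=\rho V_t$. Likewise, $V_0$ is a convex combination of $\chi_k^2/k$ variables. So all $V_t$ are almost surely positive.

The function $x\mapsto1/x$ is convex and $\mathbb E[1/\xi_a]=(1-2/k)^{-1}$. Therefore

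$$\mathbb E\Big[\frac1{V_0}\Big]\le\frac1{1-2/k},\qquad\mathbb E\Big[\frac1{V_{t+1}}\,\Big|\,X_t\Big]\le\frac1{(1-2/k)\,\rho V_t}.$$

Thus $\mathbb E[1/V_T]\le(1-2/k)^{-T-1}\rho^{-T}$, and Markov's inequality completes the proof. ∎

## Appendix C. Proofs of Propositions 7 and 8

### C.1 Proof of Proposition 7

Let $U$ be a unit-norm eigenvector of $C^\dagger D$ with eigenvalue $\lambda_*$. The range of $D$ lies in that of $C$, so $D(U)=\lambda_*C(U)$. By (3),

$$\|C^\dagger D^{1/2}\|^2=\|C^\dagger DC^\dagger\|\le N\|C^\dagger C^2C^\dagger\|\le N.$$

Therefore

$$\lambda_*^2=\|C^\dagger D(U)\|_F^2\le N\langle U,D(U)\rangle=N\lambda_*\langle U,C(U)\rangle,$$

which is the first claim. For $\eta=2(1+\varepsilon)/\lambda_*$ we get

$$\langle U,Q(\eta)(U)\rangle=1+\eta(\eta\lambda_*-2)\langle U,C(U)\rangle\ge1+4\varepsilon(1+\varepsilon)/N .$$

Equality holds when $d=1$ and exactly one $H_i$ is nonzero. ∎

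### C.2 Proof of Proposition 8

**An identity for $K_\lambda$.** We have $R_j=(\sigma_jI-H)P_j$. The scalar identity $(\sigma+a)(\sigma+b)-(\sigma-a)(\sigma-b)=2\sigma(a+b)$ gives

$$I-R_j\otimes R_j=4\sigma_j(P_j\otimes P_j)\,C .$$

Multiply by the Kronecker square of $R_J\cdots R_{j+1}$ and sum over $j$. The left side telescopes, giving $I-F\otimes F=SC$. By (2),

$$K_\lambda=I+S\,(D/\lambda-C). \tag{5}$$

**Bounds on $S$.** Let $\mu=\sigma_J$, so that $\lambda/(2N)\le\mu\le\lambda/N$. We claim that

$$\tfrac23(C+\mu I)^{-1}\preceq S\preceq\tfrac8\mu I. \tag{6}$$

The upper bound follows from $\|R_j\|\le1$ and $\|P_j\|\le1/\sigma_j$, which give $\|S\|\le\sum_j4/\sigma_j\le8/\mu$.

For the lower bound, let $f(a)=\prod_j\frac{\sigma_j-a}{\sigma_j+a}$. By (4), the eigenvalues of $H$ lie in $[0,2\lambda]$. On this interval every factor of $f$ has modulus at most one. If $a\le\mu$, the last factor gives $1-|f(a)|\ge2a/(a+\mu)$. If $\mu\le a\le2\lambda$, then $\sigma_j\le a\le2\sigma_j$ for some $j$, and so $|f(a)|\le1/3$. In both cases,

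$$1-|f(a)|\ge\frac23\cdot\frac a{a+\mu}.$$

The matrix $S$ is diagonal in the product eigenbasis of $H$. Consider eigenvalues $a,b$ of $H$, say with $a\ge b$, and put $c=(a+b)/2\le a$. The corresponding eigenvalue $s$ of $S$ satisfies

$$sc=1-f(a)f(b)\ge1-|f(a)|\ge\frac23\cdot\frac c{c+\mu}.$$

This proves the lower bound when $c>0$. When $c=0$, we have $s=\sum_j4/\sigma_j\ge4/\mu$. So (6) holds.

**Third statement.** By (5) and (6), we can write $K_\lambda=S^{1/2}\tilde KS^{-1/2}$ with the symmetric matrix

$$\tilde K=I+S^{1/2}(D/\lambda-C)S^{1/2}.$$

Lemma 10 applies to $K_\lambda$, so $\rho=\lambda_{\max}(\tilde K)=\|\tilde K\|$. By (6), the condition number of $S$ is at most $12(2\lambda+\mu)/\mu\le60N$. Hence $\|K_\lambda^t\|\le\sqrt{60N}\rho^t$.

**First statement.** If $\lambda_*\le\lambda$, then $D/\lambda-C\preceq0$, and so $\lambda_{\max}(\tilde K)\le1$.

**Second statement.** Take $U$ from Prop. 7 and let $c=\langle U,C(U)\rangle$. Then $c\ge\lambda_*/N\ge\mu$. The Rayleigh quotient of $\tilde K$ at $S^{-1/2}(U)$, together with (6), gives

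$$\rho-1\ge\frac{\langle U,(D/\lambda-C)(U)\rangle}{\langle U,S^{-1}(U)\rangle}\ge\frac{\varepsilon c}{\frac32(c+\mu)}\ge\frac\varepsilon3 .\qquad∎$$

## Appendix D. Proof of Lemma 9

Let $h=1/(10\lambda)$ and $m=\lceil21N\rceil$. Then $h\lambda_*\le1/5$ and $h\sigma\ge1/(20N)$. A *stage* starts from a point $y_0$, computes $Hy_0$, and uses fresh batches to iterate

$$y_{t+1}=\frac{y_t-h\big(M_t(y_t-y_0)+Hy_0-b\big)}{1+h\sigma},\qquad t=0,\dots,m-1.$$

It costs $n+mB\le23n$ HVPs. The first stage starts at zero, and each later stage starts at the previous $y_m$.

Put $\gamma=(1+h\sigma)^{-2}$ and $A_t=\sqrt\gamma\,(I-hM_t)$. The error $e_t=y_t-y^*$ obeys

$$e_{t+1}=A_te_t+\sqrt\gamma\,h\,(M_t-H)e_0 .$$

Let $\bar Q=\mathbb E[A_t\otimes A_t]=\gamma Q(h)$. From $D\preceq\lambda_*C$ we get $2hC-h^2D\succeq9h^2D\succeq0$. Thus $Q(h)\preceq I$, and Lemma 10 gives $\|Q(h)\|\le1$. Consequently,

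$$\|\bar Q\|\le\gamma\qquad\text{and}\qquad I-\bar Q\succeq9\gamma h^2D. \tag{7}$$

Condition on $e_0$ and write $e_t=A_{t-1}\cdots A_0e_0+\xi_t$. Then $\xi_0=0$ and $\xi_{t+1}=A_t\xi_t+\sqrt\gamma h(M_t-H)e_0$. By induction $\mathbb E\xi_t=0$. Since $\xi_t$ is independent of $M_t$, the cross terms in the second moment vanish, and

$$\mathbb E[\xi_{t+1}\xi_{t+1}^{\mathsf T}]=\bar Q\big(\mathbb E[\xi_t\xi_t^{\mathsf T}]\big)+\gamma h^2\big(D(e_0e_0^{\mathsf T})-He_0e_0^{\mathsf T}H\big).$$

Dropping the last term and summing the geometric series gives $\mathbb E[\xi_m\xi_m^{\mathsf T}]\preceq\gamma h^2(I-\bar Q)^{-1}D(e_0e_0^{\mathsf T})$. Using $(u+v)(u+v)^{\mathsf T}\preceq2uu^{\mathsf T}+2vv^{\mathsf T}$, we obtain

$$\mathbb E[e_me_m^{\mathsf T}\mid e_0]\preceq\Psi(e_0e_0^{\mathsf T}),\qquad\Psi=2\bar Q^m+2\gamma h^2(I-\bar Q)^{-1}D .$$

The map $\Psi$ preserves the PSD order. So the error $e$ after $R$ stages satisfies $\mathbb E[ee^{\mathsf T}]\preceq\Psi^R(y^*y^{*\mathsf T})$.

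We have $\log(1+h\sigma)\ge1/(21N)$, so $\gamma^m\le\exp(-2)$. By (7),

$$\big\|(I-\bar Q)^{1/2}\,\Psi\,(I-\bar Q)^{-1/2}\big\|\le2\exp(-2)+\tfrac29<\tfrac12 .$$

The condition number of $I-\bar Q$ is at most $2/(1-\gamma)\le42N$. Hence

$$\mathbb E\|e\|^2\le\sqrt d\,\|\Psi^R\|\,\|y^*\|^2\le\sqrt{42dN}\;2^{-R}\|y^*\|^2,$$

and $R=O(\log(dN/\tau))$ stages suffice. ∎

## Appendix E. Proof of Theorem 3

### E.1 Correctness of the test

**Lemma 11.** Let $\varepsilon,\delta\in(0,1/2]$ and $\lambda\ge\lambda_*/2$. There is an explicit $\tau$ with $\log(1/\tau)=O(\Lambda)$ such that, with probability at least $1-2\delta$, $\mathrm{Test}(\lambda,\varepsilon,\delta)$ answers "stable" if $\lambda_*\le\lambda$ and "unstable" if $\lambda_*\ge(1+\varepsilon)\lambda$. The test uses $O(n\varepsilon^{-2}\Lambda^2\log2N)$ HVPs.

*Proof.* Write $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$. Let $\rho$ be the spectral radius of $K_\lambda$ and let $\bar\rho=\max\{\rho,1\}$. Define

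$$\theta=\delta(1-2/k)^{T+1},\qquad\tau'=\frac{\sqrt{\delta\theta}}{4T\Gamma},\qquad\tau=\frac{\tau'}{7(J+1)^2\Gamma}.$$

Since $T/k=O(\Lambda)$, we have $\log(1/\tau)=O(\Lambda)$. The test has $T(J+1)$ inner iterations. Each uses $nk$ HVPs for $\Xi$ and $O(nk\Lambda)$ HVPs for the solves. This gives the stated cost.

**Error in one round.** Let $X$ be the input of a round and let $x=\|X\|_{L^2}$. By (4), $\|D\|\le\lambda_*\|H\|\le4\lambda^2$, so

$$\|\Xi\|_{L^2}^2=\mathbb E\langle I,D(XX^{\mathsf T})\rangle\le4\lambda^2\sqrt d\,x^2 .$$

Since $\|P_j\|\le1/\sigma_j$ and $\sigma_j\ge\lambda/(2N)$, it follows that $\|2\sqrt{\sigma_j/\lambda}\,P_j\Xi\|_{L^2}\le\Gamma x$.

Let $y_j$ be the $L^2$ norm of the computed $Y$ before inner iteration $j$, so that $y_0=x$. By Lemma 9, the solver's error in this iteration has $L^2$ norm at most $\tau(2y_j+\Gamma x)$. Hence $y_{j+1}\le(1+2\tau)(y_j+\Gamma x)$. As $2\tau(J+1)\le1$, we get $y_j\le3(J+1)\Gamma x$ for all $j\le J$. Later inner iterations multiply each error by the contractions $R_j$. So the output of the round differs from that of an exact round on the same input by at most $7(J+1)^2\Gamma\tau x=\tau'x$ in $L^2$.

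**Error over all rounds.** Let $\hat X_t$ be the computed iterates, and let $X_t$ be the exact iterates with the same Gaussian matrices. Let $\mathcal K_t$ be the random linear map performed by exact round $t$. We have shown that $\hat X_{t+1}=\mathcal K_t\hat X_t+\Delta_t$ with $\|\Delta_t\|_{L^2}\le\tau'\|\hat X_t\|_{L^2}$. Thus

$$\hat X_t-X_t=\sum_{s<t}\mathcal K_{t-1}\cdots\mathcal K_{s+1}\Delta_s .$$

The maps applied to $\Delta_s$ are independent of it. By Prop. 8,

$$\|\mathcal K_{t-1}\cdots\mathcal K_{s+1}\Delta_s\|_{L^2}^2=\mathbb E\langle I,K_\lambda^{t-s-1}(\Delta_s\Delta_s^{\mathsf T})\rangle\le\Gamma\bar\rho^{\,t-s-1}\|\Delta_s\|_{L^2}^2,$$

and similarly $\|X_t\|_{L^2}^2=\langle I,K^t_\lambda(I)\rangle\le\Gamma\bar\rho^{\,t}$. Since $2T\Gamma\tau'\le1$, induction on $t\le T$ gives

$$\|\hat X_t-X_t\|_{L^2}\le2t\Gamma\tau'\bar\rho^{\,t/2}\qquad\text{and}\qquad\|\hat X_t\|_{L^2}\le2\sqrt\Gamma\,\bar\rho^{\,t/2}.$$

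By Markov's inequality, with probability at least $1-\delta$,

$$\|\hat X_T-X_T\|_F^2\le\theta\bar\rho^{\,T}/4. \tag{8}$$

**The stable case.** If $\lambda_*\le\lambda$, then $\bar\rho=1$, and $\|X_T\|_F^2\le\Gamma/\delta$ with probability at least $1-\delta$. Together with (8), this gives $\|\hat X_T\|_F^2\le4\Gamma/\delta$.

**The unstable case.** If $\lambda_*\ge(1+\varepsilon)\lambda$, then $\bar\rho=\rho$ and

$$(1-2/k)\rho\ge(1-\varepsilon/8)(1+\varepsilon/3)\ge1+\varepsilon/6\ge\exp(\varepsilon/7).$$

By Thm. 6, $\|X_T\|_F^2\ge\theta\rho^T$ with probability at least $1-\delta$. Together with (8), this gives

$$\|\hat X_T\|_F^2\ge\frac{\theta\rho^T}4\ge\frac\delta8\exp(\varepsilon T/7)>\frac{4\Gamma}\delta.\qquad∎$$

### E.2 Search over the trial value

**Initialization.** Let $v$ be a uniformly random unit vector and let $s=\lceil\log_2(2\sqrt d/\delta)\rceil$. With probability at least $1-\delta/2$, the component of $v$ along a fixed top eigenvector of $H$ has size at least $\delta/(2\sqrt d)$. In that case $\|H\|/2\le\|H^sv\|^{1/s}\le\|H\|$. By (4), the number $u=2N\|H^sv\|^{1/s}$ satisfies $\lambda_*\le u\le2N\lambda_*$. This step costs $O(n\Lambda)$ HVPs.

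**Search.** Start with $\beta=1/4$. Repeatedly run $\mathrm{Test}(\lambda,\beta,\delta')$ at $\lambda=u/(1+\beta)^2$, with $\delta'$ chosen below, and update as follows.

- If the answer is "stable", replace $u$ by $u/(1+\beta)$.
- If the answer is "unstable" and $(1+\beta)^2>1+\varepsilon$, halve $\beta$.
- If the answer is "unstable" and $(1+\beta)^2\le1+\varepsilon$, return $\hat\eta=2/u$.

Suppose that no test errs. The answer "stable" implies $\lambda_*<(1+\beta)\lambda=u/(1+\beta)$, so the invariant $u\ge\lambda_*$ is preserved. In particular, every test has $\lambda\ge\lambda_*/2$, as Lemma 11 requires. The answer "unstable" implies $u<(1+\beta)^2\lambda_*$. So at termination $\lambda_*\le u\le(1+\varepsilon)\lambda_*$.

**Cost.** There are $O(\log2N)$ tests with $\beta=1/4$. Each later value of $\beta$ starts with $u<(1+2\beta)^2\lambda_*\le(1+\beta)^4\lambda_*$, so it is used in at most four tests. The final value of $\beta$ is at least $\varepsilon/6$. We abort if any of these counts is exceeded, so the cost bound holds surely.

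There are $O(\log(2N/\varepsilon))$ tests in total. Choosing $\delta'$ to be a small constant multiple of $\delta/\log(2N/\varepsilon)$ makes the total failure probability at most $\delta$. Summing the costs in Lemma 11 over the geometric sequence of values of $\beta$ gives the stated number of HVPs.

The algorithm stores a constant number of $d\times k$ matrices, where $k=O(1/\varepsilon)$. The Gaussian matrices are generated one column at a time. Multiplying $H_iX$ by $G_i$ takes $O(dk^2)$ operations for every $k$ HVPs, and all other work is $O(dk)$ per HVP as well. ∎

## Appendix F. Proof of Theorem 5

Notation in this appendix is local, and $o(1)$ refers to $n\to\infty$ with $q$ fixed. Set

$$r=n^{20},\qquad d=r\,\lceil250\,n^{2/q}\rceil,\qquad\alpha=r/d,\qquad w=(0.8\,n)^{1/q}.$$

For large $n$ we have $d\le n^{21}$. Let

$$H_i=I+\frac wdW_i,\qquad W_i=U_iU_i^{\mathsf T},\qquad U_i\in\mathbb R^{d\times r}.$$

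Under the law $\mathbb P_0$, all columns of all $U_i$ are independent $\mathcal N(0,I_d)$ vectors. The law $\mathbb P_{ij}$ is the same, except that $U_i$ and $U_j$ share their first column $v$. Let $\mathbb P_1$ be the average of $\mathbb P_{ij}$ over all pairs $i<j$.

**Lemma 12 (The thresholds differ).** With probability $1-o(1)$, we have $\eta_q^*\ge1$ under $\mathbb P_0$, and $\eta_q^*\le(2/3)^{1/q}$ under $\mathbb P_1$.

**Lemma 13 (The answers are close).** For any deterministic algorithm making $m\le\alpha n^2/250$ HVPs, the laws of its transcript under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $1/5+o(1)$. The bound is uniform over algorithms.

These lemmas imply the theorem. Since $1+\frac1{3q}<(3/2)^{1/q}$, an algorithm as in Thm. 5 distinguishes $\mathbb P_0$ from $\mathbb P_1$ with advantage at least $1/3-o(1)$. Some fixed value of its random seed does at least as well. By Lemma 13, it makes more than $\alpha n^2/250\ge10^{-5}n^{2-2/q}$ HVPs.

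### F.1 Proof of Lemma 12

**Independent samples.** With probability at least $1-2\exp(-t^2/2)$, all singular values of a standard Gaussian $d\times2r$ matrix lie within $\sqrt{2r}+t$ of $\sqrt d$ (Davidson and Szarek, 2001). Apply this to each matrix $[U_i\;U_j]$ with $t=(2-\sqrt2)\sqrt r$. With probability $1-o(1)$, for all $i\ne j$,

$$\|U_i^{\mathsf T}U_i\|/d\le1+5\sqrt\alpha,\qquad\|U_i^{\mathsf T}U_j\|/d\le5\sqrt\alpha .$$

Fix such an instance and take $\eta=1$. If SGD draws the samples $i_1,\dots,i_t$, then $x_t=(-w/d)^tW_{i_t}\cdots W_{i_1}x_0$. Hence

$$\|x_t\|\le(1+5\sqrt\alpha)\,w^t\,\|x_0\|\prod_{s=1}^{t-1}\frac{\|U_{i_{s+1}}^{\mathsf T}U_{i_s}\|}d .$$

Raise this to the power $q$ and average successively over $i_t,\dots,i_2$. Each index contributes a factor of at most

$$\frac{w^q}n\Big((1+5\sqrt\alpha)^q+n(25\alpha)^{q/2}\Big)\le0.8\,\big(1.1+o(1)\big)<1 .$$

So the $q$th moment is bounded, and $\eta_q^*\ge1$.

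**A shared column.** Under $\mathbb P_{ij}$, we have $\|v\|^2/d=1+o(1)$ with probability $1-o(1)$. Since $(W_i+W_j)/2\succeq vv^{\mathsf T}$, the matrix $\bar A=I-\eta(H_i+H_j)/2$ has an eigenvalue that is at most $1-\eta w\|v\|^2/d$. Let $x_0$ be a corresponding unit eigenvector.

With probability $(2/n)^t$, the first $t$ samples all lie in $\{i,j\}$. Conditioned on this event, $x_t$ has mean $\bar A^tx_0$. For every $\eta\ge(2/3)^{1/q}$, Jensen's inequality therefore gives

$$\mathbb E\|x_t\|^q\ge\Big[\frac2n\Big(\frac{\eta w\|v\|^2}d-1\Big)^q\Big]^t\ge\Big(\frac{16}{15}-o(1)\Big)^t,$$

which is unbounded in $t$. ∎

### F.2 Proof of Lemma 13

An HVP with $H_i$ is equivalent to a product with $W_i$. Denote the queries by $(i_s,x_s)$ for $s=1,\dots,m$, and note that $m\le n^2$. By linearity, we may assume that the vectors sent to any one sample are orthonormal. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. We will bound the likelihood ratio of the transcript from below under $\mathbb P_0$.

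**Step 1: The transcript under $\mathbb P_0$.** We use the decomposition of Braverman et al. (2020). Let $W'=U'U'^{\mathsf T}$, where $U'$ has $r'$ independent standard Gaussian columns in a subspace $E$. Let $x\in E$ be a unit vector. Multiply $U'$ on the right by an orthogonal matrix, depending only on $U'^{\mathsf T}x$, so that $U'^{\mathsf T}x=\chi e_1$ with $\chi>0$.

Then $\chi^2$ is chi-squared with $r'$ degrees of freedom. The first column becomes $\chi x+z$. The vector $z$ and the remaining columns are independent standard Gaussians in $E\cap x^\perp$, independent of $\chi$. The answer $W'x=\chi(\chi x+z)$ reveals exactly the pair $(\chi,z)$.

Apply this to each query in turn, with $W'$ the part of $W_{i_s}$ that has not yet been revealed. Query $s$ then reveals a pair $(\chi_s,z_s)$. Given the past, $\chi_s^2$ is chi-squared with between $r-m$ and $r$ degrees of freedom. The vector $z_s$ is standard Gaussian in the orthogonal complement of $x_s$ and of the earlier queries to sample $i_s$.

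Collect the $m_i$ queries to sample $i$, in order, into matrices $X_i=[x_s]$, $Z_i=[z_s]$ and $\Theta_i=\operatorname{diag}(\chi_s)$. Set $L_i=X_i\Theta_i+Z_i$. Then

$$W_iX_i=L_iL_i^{\mathsf T}X_i,\qquad X_i^{\mathsf T}Z_i\text{ is strictly lower triangular}. \tag{9}$$

By Gaussian and chi-squared tail bounds, with probability $1-o(1)$ we have, for all $s$ and all $s'\neq s$,

$$|\chi_s^2-r|\le n\sqrt r,\qquad\|z_s\|^2\le2d,\qquad|\langle z_s,z_{s'}\rangle|\le n\sqrt d. \tag{10}$$

On this event, $\|[z_1\cdots z_m]\|^2\le2d+mn\sqrt d\le3d$, and $\|Z_i^{\mathsf T}Z_j\|\le n^3\sqrt d$ for $i\ne j$. Define

$$A_{ij}=\Theta_i^{-1}X_i^{\mathsf T}Z_j,\qquad a_{ij}^2=\|A_{ij}\|_F^2+\|A_{ji}\|_F^2 .$$

The number $a_{ij}$ measures how much the algorithm has fed the answers of either sample into the other. On the event (10),

$$\sum_{i<j}a_{ij}^2\le\frac2r\sum_{s,s'}\langle x_s,z_{s'}\rangle^2\le\frac{6md}r\le\frac{6n^2}{250}. \tag{11}$$

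**Step 2: The likelihood ratio.** Fix one sample and a nonrandom $X\in\mathbb R^{d\times l}$ with $l\le m$ orthonormal columns. The matrix $Y=WX$ has a density $\pi_r$ on the linear space $\{Y:X^{\mathsf T}Y\text{ is symmetric}\}$. Indeed, $\Sigma=X^{\mathsf T}Y$ is Wishart, and $(I-XX^{\mathsf T})Y$ is Gaussian given $\Sigma$. We take the version of this density that is positive and continuous where $\Sigma\succ0$, and zero elsewhere.

If the first column of $U$ is fixed at $v$, the density of $Y$ becomes $\pi_{r-1}(Y-vv^{\mathsf T}X)$. So the conditional density of the first column given $Y$ is

$$f(v)=\varphi(v)\,\pi_{r-1}(Y-vv^{\mathsf T}X)/\pi_r(Y).$$

The $W_i$ are independent under $\mathbb P_0$, and they are independent given $v$ under $\mathbb P_{ij}$. Each query is a function of the earlier answers. By the chain rule, in either case the density of the transcript is the product of these single-sample densities, evaluated at the realized $X_i$ and $Y_i$. Hence the likelihood ratio of $\mathbb P_{ij}$ to $\mathbb P_0$ on transcripts is

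$$\mathcal R_{ij}=\int\frac{f_i(v)f_j(v)}{\varphi(v)}\,dv. \tag{12}$$

We now compute $f$. Write $U^{\mathsf T}X=O\Sigma^{1/2}$, where $O\in\mathbb R^{r\times l}$ has orthonormal columns. Multiplying $U$ on the right by a fixed orthogonal matrix preserves both its law and $Y$. So $O$ is uniformly distributed and independent of $Y$. Also $UO=Y\Sigma^{-1/2}$, which by (9) equals $L$ times an orthogonal matrix determined by $Y$. Finally, given $O$ and $Y$, the matrix $U(I-OO^{\mathsf T})$ has the law of $(I-XX^{\mathsf T})\tilde U(I-OO^{\mathsf T})$, where $\tilde U$ is standard Gaussian.

It follows that, given $Y$, the first column of $U$ has the law of

$$v=L\omega+b,\qquad b\mid\omega\sim\mathcal N\big(0,(1-\|\omega\|^2)(I-XX^{\mathsf T})\big),$$

where $\omega$ consists of $l$ coordinates of a uniformly random unit vector in $\mathbb R^r$. Put $y=\|\omega\|^2$. The density of $\omega$ on $\{y<1\}$ is

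$$\frac{\Gamma(r/2)}{\pi^{l/2}\,\Gamma((r-l)/2)}\,(1-y)^{(r-l-2)/2},$$

where $\Gamma$ now denotes the gamma function.

By (9), the map $(\omega,b)\mapsto v$ is a linear bijection from $\mathbb R^l\times\operatorname{range}(X)^\perp$ to $\mathbb R^d$, with Jacobian $\det(X^{\mathsf T}L)=\det\Theta$. We may thus regard $\omega$ and $b$ as linear functions of $v$. Put $g=v-Z\omega=X\Theta\omega+b$, so that

$$\omega=\Theta^{-1}X^{\mathsf T}g,\qquad\|g\|^2=\|\Theta\omega\|^2+\|b\|^2 .$$

Multiplying the densities of $\omega$ and $b$ and dividing by $\det\Theta$ gives $f(v)=\varphi(g)\exp(\psi)$ for $y<1$, where

$$\psi=\log\frac{2^{l/2}\,\Gamma(r/2)}{\Gamma((r-l)/2)\det\Theta}-\frac{d+2-r}2\log(1-y)+\frac{\|\Theta\omega\|^2}2-\frac{\|b\|^2\,y}{2(1-y)}. \tag{13}$$

Both expressions for $f$ are continuous in $(v,Y)$ on the open set $\{\Sigma\succ0,\ y<1\}$, so they agree everywhere on it. For a sample that is never queried, $f=\varphi$ and $\psi=0$.

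**Step 3: A change of variables.** Fix a transcript satisfying (10) and a pair with $a_{ij}\le1/2$. For $v\in\mathbb R^d$, let $\omega_i,b_i,g_i,\psi_i$ and $\omega_j,b_j,g_j,\psi_j$ be the above quantities for the two samples. Define

$$u=v-Z_i\omega_i-Z_j\omega_j .$$

Then $g_i=u+Z_j\omega_j$ and $g_j=u+Z_i\omega_i$. Expanding the squared norms gives

$$\frac{\varphi(g_i)\varphi(g_j)}{\varphi(v)}=\varphi(u)\exp\langle Z_i\omega_i,Z_j\omega_j\rangle. \tag{14}$$

From here on we use the stacked notation

$$X=[X_i\;X_j],\quad Z=[Z_i\;Z_j],\quad\Theta=\begin{pmatrix}\Theta_i&0\\0&\Theta_j\end{pmatrix},\quad A=\begin{pmatrix}0&A_{ij}\\A_{ji}&0\end{pmatrix},\quad\omega=\begin{pmatrix}\omega_i\\\omega_j\end{pmatrix}.$$

The relations $\omega_i=\Theta_i^{-1}X_i^{\mathsf T}g_i$ and $\omega_j=\Theta_j^{-1}X_j^{\mathsf T}g_j$ read $(I-A)\omega=\Theta^{-1}X^{\mathsf T}u$. Since $\|A\|\le1/2$, the linear map $v\mapsto u$ is invertible, and

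$$\omega=(I-A)^{-1}\Theta^{-1}X^{\mathsf T}u,\qquad v=u+Z\omega. \tag{15}$$

By Sylvester's determinant identity, the Jacobian of $u\mapsto v$ is

$$\det\big(I+(I-A)^{-1}\Theta^{-1}X^{\mathsf T}Z\big)=\frac{\det(I-A+\Theta^{-1}X^{\mathsf T}Z)}{\det(I-A)}=\frac1{\det(I-A)}.$$

The last step holds because $\Theta^{-1}X^{\mathsf T}Z-A$ is block diagonal, and its blocks are strictly triangular by (9). The diagonal of $A$ is zero, so Hadamard's inequality gives $|\det(I-A)|\le\exp(a_{ij}^2/2)$.

Let $\mathcal U$ be the set of vectors $u$ such that, for all $s$,

$$|\langle x_s,u\rangle|\le n,\qquad|\langle z_s,u\rangle|\le n\sqrt d,\qquad\|u\|^2\le d+n\sqrt d .$$

This set has standard Gaussian measure $1-o(1)$. On $\mathcal U$, (15) gives $\|\omega\|\le2\sqrt{2/r}\;n\sqrt m\le3n^{-8}$, so (13) applies to both samples. Restricting the integral (12) to $\mathcal U$ and using (14), we obtain

$$\mathcal R_{ij}\ge\exp(-a_{ij}^2/2)\int_{\mathcal U}\varphi(u)\exp\big(\langle Z_i\omega_i,Z_j\omega_j\rangle+\psi_i+\psi_j\big)\,du. \tag{16}$$

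**Step 4: The exponent is at least $-o(1)$.** All of the following bounds are uniform over $u\in\mathcal U$ and over the transcripts and pairs considered in Step 3. First,

$$|\langle Z_i\omega_i,Z_j\omega_j\rangle|\le n^3\sqrt d\,\|\omega\|^2=O(n^{-5/2}).$$

Next, $\|Z_j\omega_j\|^2\le3d\|\omega\|^2=O(n^5)$ and $|\langle u,Z_j\omega_j\rangle|\le n\sqrt{dm}\,\|\omega\|=O(n^5)$. Hence

$$\|b_i\|^2\le\|g_i\|^2\le d+2n\sqrt d .$$

The inequality $\Gamma(x+\frac12)/\Gamma(x)\ge\sqrt{x-1/2}$ shows that the first term of (13) is at least

$$\frac12\sum_{s:\,i_s=i}\log\frac{r-m-1}{\chi_s^2}\ge-O\Big(\frac{mn}{\sqrt r}\Big)=-o(1).$$

With $y=\|\omega_i\|^2\le9n^{-16}$, the other three terms of (13) sum to at least

$$\frac y2\Big[(d-r)+(r-n\sqrt r)-(d+2n\sqrt d)(1+2y)\Big]\ge-O\big(n\sqrt d\,y+dy^2\big)=-o(1).$$

So $\psi_i\ge-o(1)$, and likewise $\psi_j\ge-o(1)$. By (16), $\mathcal R_{ij}\ge\exp(-a_{ij}^2/2)-o(1)$ whenever $a_{ij}\le1/2$. Since $\mathcal R_{ij}\ge0$ always, on the event (10) every pair satisfies

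$$\mathcal R_{ij}\ge1-4a_{ij}^2-o(1).$$

**Step 5: Averaging over pairs.** The likelihood ratio $\mathcal R$ of $\mathbb P_1$ to $\mathbb P_0$ is the average of the $\mathcal R_{ij}$. By (11), on the event (10),

$$\mathcal R\ge1-\frac{24n^2}{250\binom n2}-o(1)\ge\frac45-o(1).$$

This event has probability $1-o(1)$ under $\mathbb P_0$. The total variation distance equals $\mathbb E_0[(1-\mathcal R)_+]$, and is therefore at most $1/5+o(1)$. ∎
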